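# COMPRESSED SENSING VS. ACTIVE LEARNING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressive sampling fixes its random projections in advance, whereas adaptive sampling chooses each measurement in the light of earlier ones. Castro, Haupt and Nowak showed that, for step functions and boundary fragments at high SNR, the two achieve nearly the same error rates. This paper gives a short, self-contained proof of their theorem, including its explicit constants. The one-dimensional bound follows from a Gaussian tail estimate and the randomness of a single sign. The multidimensional bound follows from it by sampling columns at one explicit spacing.

## 1. INTRODUCTION

Compressive sampling (CS) observes a signal through noisy inner products with random vectors, none of which depends on the data. Adaptive sampling (AS) uses feedback to steer point samples toward the informative parts of the signal. AS locates the jump of a step function with error exponentially small in the number $k$ of samples [1]. It recovers $d$-dimensional images with a Lipschitz boundary at essentially the rate $k^{-1/(d-1)}$ [2, 3].

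Castro, Haupt and Nowak [4] showed that CS has comparable rates when the noise is small. Their proof follows the method of [1]. It tracks the posterior odds against the true jump, bounds their growth by iterated conditioning, and tunes an auxiliary variance. It then maximizes an expectation over all distances between the true jump and a false one. For images it also optimizes the number of sampled columns. We know of no other proof of the theorem. (A companion paper [5], of which we have seen only the abstract, reports the same conclusion.)

The proof given here needs none of these steps. We compare each false jump directly with the true one and condition on all but one of the signs that separate them, which treats every distance at once. For images, an explicit column spacing and a convexity inequality give the stated constant.

The ingredients are classical. Summing pairwise error bounds is standard in detection theory, and has been used for classification from random projections [6, 7]. Conditioning on all signs but one is the usual proof that a nontrivial Rademacher sum vanishes with probability at most $1/2$. The reduction of images to columns is taken from [4], and goes back to [2, 8]. Estimating by the midpoint of two envelopes is the central algorithm of optimal recovery [9]. Our contribution is to combine these into a short and complete argument.

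## 2. SIGNAL CLASSES AND SAMPLING

For an integer $\theta$, let $\boldsymbol u(\theta)\in\{\pm1\}^n$ have $r$-th entry $+1$ if $r\le\theta$ and $-1$ otherwise. The class of step functions is
$$\mathcal F_1=\{\boldsymbol u(\theta):\theta=0,\dots,n\}.$$
In [4] these vectors have the opposite sign. Negating the samples converts one convention into the other.

For $d>1$ put $D=d-1$. The boundary fragment class $\mathcal F_d$ consists of the arrays
$$f_{i,r}=2\cdot\mathbf 1_{\{r/n\le g(i/n)\}}-1,\qquad i\in\{1,\dots,n\}^D,\quad r\in\{1,\dots,n\},$$
where $|g(x)-g(x')|\le\beta\|x-x'\|_\infty$ on $[0,1]^D$. We call $\boldsymbol f_i=(f_{i,r})_r$ the $i$-th column. The norm matters only for $d\ge3$, where [4] leaves it unspecified. We use the maximum norm, for which the approximation step of [4] holds with no dimensional factor. Section 5 discusses the Euclidean norm.

For $d=1$ the samples are
$$y_j=\boldsymbol\phi^T(j)\boldsymbol f+w_j,\qquad j=1,\dots,k.$$
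The entries of the $n$-vectors $\boldsymbol\phi(j)$ are uniform on $\{\pm1/\sqrt n\}$, the $w_j$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. For $d>1$, as in [4], each sample is such a projection of one column, and the columns are chosen in advance. Logarithms are natural, and
$$\alpha=\max\left\{e^{-1/(2n\sigma^2)},\ \tfrac12+\tfrac12e^{-2/(n\sigma^2)}\right\}\in(0,1).$$

**Theorem 1** (Castro, Haupt and Nowak [4]). *Let $d\ge1$ and $1\le k\le n^d$. There is an estimate $\widehat{\boldsymbol f}$, based on $k$ such samples, whose risk $R=\mathbb E\big[n^{-d}\|\boldsymbol f-\widehat{\boldsymbol f}\|^2\big]$ satisfies, for every $\boldsymbol f\in\mathcal F_d$,*
$$R\le\begin{cases}4n\,\alpha^k,& d=1,\\ C(n,\beta,\sigma^2)\,k^{-1/(d-1)},& d>1,\end{cases}$$
*where $0<C(n,\beta,\sigma^2)\le6(\beta+1)(1+n\sigma^2)\log n$ for $n\ge4$.*

The proof gives a little more. For $d=1$ the factor $4n$ becomes $n+1$. For $d>2$ the factor $(1+n\sigma^2)\log n$ enters only to the power $1/(d-1)$, as (7) below shows.

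## 3. RECONSTRUCTION ALGORITHM

For $d=1$, let $\Phi$ be the matrix with rows $\boldsymbol\phi^T(j)$. Choose $\widehat\theta$ uniformly at random among the minimizers of $\|\boldsymbol y-\Phi\boldsymbol u(l)\|$ over $l\in\{0,\dots,n\}$, and return $\boldsymbol u(\widehat\theta)$. This is the maximum likelihood estimator of [4], with a rule for ties.

For $d>1$, set
$$v=1+n\sigma^2,\qquad M=4v\log n,\qquad \tau=n(M/k)^{1/D},\qquad s=\lceil\tau\rceil .$$
If $n<4$ or $k<M$, return the zero array. Otherwise $1\le s\le n$. Call a column a *probe* if all coordinates of its index are multiples of $s$. There are at most $(n/s)^D$ probes, so each can be given
$$m=\lfloor k(s/n)^D\rfloor=\lfloor M(s/\tau)^D\rfloor$$
samples. Any remaining samples are ignored. At each probe $c$, compute the one-dimensional estimate $\widehat\theta_c$.

For an arbitrary column $i$, let $c$ be a nearest probe, and put $\delta_i=\|i-c\|_\infty$ and $h=\lceil\beta\delta_i\rceil$. Return
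$$\widehat{\boldsymbol f}_i=\tfrac12\big(\boldsymbol u(\widehat\theta_c-h)+\boldsymbol u(\widehat\theta_c+h)\big).$$
This copies the probe's estimate, but writes $0$ on the $h$ pixels on either side of its jump.

## 4. PROOF OF THEOREM 1

**One dimension.** Let $\boldsymbol f=\boldsymbol u(\theta)$, fix $l\ne\theta$, and put $\Delta=\Phi(\boldsymbol u(l)-\boldsymbol u(\theta))$. If $\widehat\theta=l$, then $\|\boldsymbol w-\Delta\|\le\|\boldsymbol w\|$, that is, $\langle\boldsymbol w,\Delta\rangle\ge\|\Delta\|^2/2$. The Gaussian tail bound $\Pr(N(0,1)\ge x)\le\frac12e^{-x^2/2}$, for $x\ge0$, gives
$$\Pr(\widehat\theta=l\mid\Phi)\le\tfrac12e^{-\|\Delta\|^2/(8\sigma^2)}.\tag{1}$$
This also holds when $\Delta=0$, since $l$ and $\theta$ are then equally likely to be chosen.

The entries of $\Delta$ are independent copies of $2S/\sqrt n$, where $S$ is a sum of $|l-\theta|$ independent signs. Write $S=A+\varepsilon$, where $\varepsilon$ is the last sign, and condition on the integer $A$. If $A=0$, then $S^2=1$. Otherwise $\varepsilon$ has the sign of $A$ with probability $1/2$, and in that event $S^2\ge4$. These two cases give the two terms in the definition of $\alpha$, so
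$$\mathbb E\,e^{-S^2/(2n\sigma^2)}\le\alpha .$$
Taking expectations in (1) yields $\Pr(\widehat\theta=l)\le\alpha^k/2$. Since $\sum_l|l-\theta|\le n(n+1)/2$, we obtain, for any number $k$ of samples,
$$\mathbb E\|\boldsymbol u(\widehat\theta)-\boldsymbol u(\theta)\|^2=4\,\mathbb E|\widehat\theta-\theta|\le n(n+1)\alpha^k.\tag{2}$$
Thus $R\le(n+1)\alpha^k\le4n\alpha^k$.

**Higher dimensions.** Suppose first that $n\ge4$ and $k\ge M$. Column $i$ equals $\boldsymbol u(\theta_i)$, where $\theta_i$ is $\lfloor ng(i/n)\rfloor$ clipped to $[0,n]$. With $c$ and $h$ as in Section 3, the Lipschitz condition gives $|\theta_i-\theta_c|\le h$. Also $h\le(\beta+1)\delta_i$, because $\delta_i$ is either zero or at least one.

The estimate $\widehat{\boldsymbol f}_i$ has at most $2h$ zeros, each with squared error $1$. Its $r$-th entry has the wrong sign only if $\theta_i<r\le\widehat\theta_c-h$ or $\widehat\theta_c+h<r\le\theta_i$. There are at most $|\widehat\theta_c-\theta_c|$ such entries, each with squared error $4$. Let $\bar\delta$ be the average of the $\delta_i$. Applying (2) at each probe gives
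$$R\le\frac{2(\beta+1)}{n}\,\bar\delta+(n+1)\alpha^m.\tag{3}$$

For the first term, put $\kappa=\min\{D,2\}$. We claim that
$$\bar\delta\le\kappa\,(s-1)\,\frac{n+1}{2n}.\tag{4}$$
For $D\ge2$ this follows from $\delta_i\le s-1$. For $D=1$, the distances $\delta_1,\dots,\delta_{s-1}$ are $s-1,\dots,1$, and $\delta_i\le i\bmod s$ for $i\ge s$. Hence $\sum_i\delta_i\le\sum_{i=0}^n(i\bmod s)\le(n+1)(s-1)/2$, as claimed.

For the second term, the inequalities $e^{-x}\le1/(1+x)$ and $\log(1+1/v)\ge1/(v+\frac12)$ give
$$\alpha\le\max\Big\{e^{-1/(2v-2)},\ \frac v{v+1}\Big\}\le e^{-2/(4v-1)},$$
because both $2v-2$ and $v+\frac12$ are at most $2v-\frac12$. Since $s/\tau\ge1$ and $\log n\ge1$, we also have $m\ge Ms/\tau-1\ge(4v-1)(s/\tau)\log n$. Therefore
$$\alpha^m\le n^{-2s/\tau}=n^{-2}a^{s-\tau},\qquad\text{where } a=n^{-2/\tau}.\tag{5}$$

By convexity, $a^x\le1-x+a$ for $0\le x\le1$. The inequality $e^{-x}\le1/(ex)$ shows that $a\le\tau/(2e\log n)\le\tau/5$. Hence
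$$s-1+a^{s-\tau}\le\tau+a\le\tfrac65\tau.\tag{6}$$
Combining (3)–(6) and using $(n+1)/n\le5/4$, we get
$$R\le\kappa(\beta+1)\frac{n+1}{n^2}\big(s-1+a^{s-\tau}\big)\le\tfrac32\,\kappa(\beta+1)\Big(\frac Mk\Big)^{1/D}.\tag{7}$$

If $n\ge4$ and $k<M$, the zero array has $R=1$, so the last bound in (7) still holds. As $M\ge4$, we have $\kappa M^{1/D}\le M$. The theorem therefore holds for $n\ge4$ with
$$C=\tfrac32(\beta+1)M=6(\beta+1)(1+n\sigma^2)\log n.$$
For $n<4$ the zero array satisfies it with $C=n^2$, because $k^{1/D}\le n^{d/(d-1)}\le n^2$. $\square$

## 5. DISCUSSION

**Comparison with the original proof.** A union bound of the kind used in [6, 7] already removes the posterior recursion of [4]. It leaves the maximization of $\mathbb E\,e^{-S^2/(2n\sigma^2)}$ over the number of signs in $S$, for which [4] asserts that one or two signs are extremal. Conditioning on $A$ settles this without using the distribution of $S$, and it explains the form of $\alpha$.

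For images, the sketch in [4] optimizes over a real number $L$ of columns, each receiving $k/L$ samples, and leaves the final constant to the reader. It does not treat integrality or pixel rounding. Rounding matters, since an arbitrarily flat boundary can still move by one pixel between adjacent columns. The argument in (3)–(7) covers both points. It needs no separate case when every column is sampled, since that is just $s=1$.

**The Euclidean norm.** Suppose that $d\ge3$ and that the Lipschitz condition is imposed in the Euclidean norm, and measure $\delta_i$ in that norm. Only (4) changes. Each coordinate distance to the nearest probe is at most $s-1$ and has mean at most $(s-1)(n+1)/(2n)$. Thus the mean of $\delta_i^2$ is at most $D(s-1)^2(n+1)/(2n)$. By the Cauchy–Schwarz inequality, (4) and (7) hold with $\kappa=\sqrt{2D}$.

The rate is therefore unchanged in every dimension. The numerical constant $6$ is retained whenever $\sqrt{2D}\le M^{1-1/D}$. For $n\ge4$, this includes all $d\le12$, and every $d$ with $v\log n\ge\sqrt d$. For this norm we do not claim the constant $6$ in the remaining cases.

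## 6. CONCLUSIONS

The theorem of Castro, Haupt and Nowak rests on one fact: a single random sign separates two distinct $\pm1$ vectors by a fixed amount with probability at least $1/2$, whatever the other signs are. Independent repetitions give exponential error decay in one dimension. About $4(1+n\sigma^2)\log n$ samples then suffice for a column, and spacing such columns evenly gives the rate $k^{-1/(d-1)}$.
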